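# Decreasing the Sample Size Makes Nested Sampling Nearly Optimal for Convex Finite-Sum Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods for finite-sum minimization whose only sampling decision is the sample size. The data are shuffled once, and a sample of size $s$ consists of the first $s$ points. For $n$ smooth, strongly convex components with condition number $\kappa$, we prove that every such method needs $\Omega(n\sqrt\kappa)$ component evaluations if it never decreases the sample size. We then give a method that moves the sample size up and down and needs $\widetilde O(n+\sqrt{n\kappa})$ evaluations, where $\widetilde O$ hides logarithms of the dimension and the other parameters. Up to these logarithms, this is optimal even among methods with unrestricted access to the components. For $\kappa\ge n$ we also determine how often each size must be used: up to a subpolynomial factor, $\sqrt{\kappa/s}$ queries of size at least $s$ are necessary, and one schedule attains this for all $s$ at once.

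## 1 Introduction

Many estimation problems, such as regularized logistic regression, lead to
$$\min_{x\in\mathbb R^d}\ F(x):=\frac1n\sum_{i=1}^n f_i(x)$$
with a very large $n$. Adaptive sample size methods apply a deterministic solver to a subsample and enlarge it when it is no longer accurate enough. Their early iterations are cheap, but they end as full-batch methods. Variance-reduced methods keep an advantage at every accuracy, and they obtain it by drawing individual components at random throughout the run.

Mohr and Stein (2019) introduced a trust-region method whose sample size may move in both directions. They proved that the size eventually stays at $n$, and they reported experiments in which the method outperforms tuned SGD and SVRG. Their implementation only increases the size, and they asked whether decreasing it can be of any benefit. Behind this lies a broader question: can control of the sample size alone achieve what variance reduction achieves?

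A method with free access to the components can use samples of size one throughout. To isolate the role of the size, we therefore consider *nested* samples, which are the initial segments of one random order of the data. For strongly convex problems we answer both questions in this model.

| Access to the data | Component evaluations |
|---|---|
| nested, size never decreases | $\widetilde\Theta(n\sqrt\kappa)$ |
| nested, at most $r$ decreases | $\Omega(\sqrt\kappa\,\min\{n,\kappa/r^2\})$ |
| nested, arbitrary sizes | $\widetilde\Theta(n+\sqrt{n\kappa})$ |
| unrestricted (known) | $\widetilde\Theta(n+\sqrt{n\kappa})$ |

Tildes hide logarithms of $n$, $d$, $\kappa$, the inverse accuracy and the inverse failure probability. The upper bound in the first row is attained by the full-batch accelerated gradient method. Thus growing samples give no worst-case improvement, whereas decreasing the size recovers the whole benefit of resampling, up to logarithms.

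Section 2 reviews earlier work and Section 3 describes the method. The upper and lower bounds are proved in Section 4. Section 5 treats unknown constants, moderate accuracy and weakly convex components, and Section 6 states the limitations of the results.

## 2 Related Literature

The relevant methods fall into three groups.

Methods in the first group let the sample grow (Friedlander and Schmidt, 2012; Byrd et al., 2012). Nested samples are used by Daneshmand et al. (2016), Mokhtari and Ribeiro (2017) and Dereziński et al. (2018). Their first-order methods either resample inside the current sample or pay for a deterministic solver on it. For $\kappa$ of order $\sqrt n$, the accelerated method of Mokhtari and Ribeiro needs $O(n^{5/4})$ evaluations to reach accuracy $n^{-1/2}$. In this scaling, our results show that the exponent $5/4$ is optimal without decreases and drops to $1$ with them.

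The second group allows the sample to shrink. It includes Bastin et al. (2006), Krejić and Krklec (2013) and Mohr and Stein (2019). Braglia et al. (2020) apply multilevel optimization (Nash, 2000; Gratton et al., 2008) to a hierarchy of subsamples. We know of no complexity separation between this group and the first.

The third group consists of variance-reduced methods (Johnson and Zhang, 2013). Their accelerated versions need $\widetilde O(n+\sqrt{n\kappa})$ evaluations (Lin et al., 2015; Frostig et al., 2015; Allen-Zhu, 2018). Woodworth and Srebro (2016) proved that this is optimal.

The closest work is that of Jin et al. (2025). They show that one random sample can be reused across subproblems if each subproblem is solved accurately and its solution is perturbed by noise. A similar idea appears in Saks and Zhou (1999). We take this device from them, in the form of Theorem 4.3. Their method uses $\widetilde O(\sqrt{\kappa/s})$ full gradients and $\widetilde O(s)$ distinct components, which it evaluates one at a time. With nested samples each such evaluation costs $\widetilde O(s)$. A direct transfer therefore costs $\widetilde O((n+s^2)\sqrt{\kappa/s})$, which is at best $\widetilde O(n^{3/4}\sqrt\kappa)$.

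To reach $\sqrt{n\kappa}$, we arrange one order of the data so that shorter segments supply samples of the longer ones at every scale. The work on successive scales then decreases geometrically.

Several other ingredients are also known. The linear correction of a sampled objective is that of Nash (2000) and Shamir et al. (2014). Its analysis uses replace-one stability (Bousquet and Elisseeff, 2002; Wang et al., 2017). The recursion resembles the recursive preconditioning of Spielman and Teng (2014). Our lower bounds adapt the randomly rotated chains of Woodworth and Srebro (2016).

## 3 The NSSC-Algorithm

Let $n\ge2$. The components are put in a uniformly random order once, and $F_s$ denotes the average of the first $s$ of them. A *query* $(s,x)$ returns $F_s(x)$ and $\nabla F_s(x)$ and costs $s$. A *nested method* is any randomized, adaptive method that sees the data only through such queries.

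We call our method the **N**ested **S**ample **S**ize **C**ycling method (NSSC). It consists of two routines that call each other on smaller and smaller samples. We write $[b]=\{1,\dots,b\}$. The constants $L$, $\mu$ and $\kappa=L/\mu$ are those of Section 4.1.

### 3.1 Parameters

Given an accuracy $\delta\in(0,1)$ and a failure probability $p\in(0,1)$, set
$$P=500+\Big\lceil 8\ln\frac{nd\kappa}{\delta p}\Big\rceil .$$
Let $b$ be a perfect square with $100P^8\le b\le e^{P/8}$. The default choice $b=100P^8$ is admissible because $P\ge500$. Define
$$J=\lfloor\log_b n\rfloor,\quad N=b^J\lceil n/b^J\rceil,\quad K=5P\sqrt b,\quad \Lambda_j=\frac{128Lb^{j+1}}{N},\quad \eta=\frac1{2000\,\kappa bn}.$$
Then $n\le N\le2n$ and $N\le b^{J+1}$. Moreover,
$$P^3K\le b/2,\qquad 3PK\le b,\qquad \Lambda_J\ge128L. \tag{3.1}$$

### 3.2 Cells and Models

We use $N$ *slots*, indexed by $[b]^J\times[N/b^J]$. For $0\le j\le J$ and $c\in[b]^j$, the *cell* $c$ of level $j$ consists of the $N/b^j$ slots whose index begins with $c$. It is *active* if $c\in[P]^j$. The *rank* of a slot is the largest level of an active cell containing it.

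List the slots by decreasing rank, and lexicographically within each rank. Put the zero function into $N-n$ slots chosen uniformly at random. Fill the remaining slots, in list order, with the shuffled components. The $N$ functions are then distributed over the slots uniformly at random. We write $f_c$ for the average of the functions in cell $c$.

A *model of level $j$* is a convex combination $G=\sum_{c\in[P]^j}w_cf_c$. The only model of level $0$ is $(n/N)F$. For $j<J$ and $k\in[P]$, a model $G$ of level $j$ has the *submodel*
$$G^k=\sum_{c\in[P]^j}w_c\Big(\frac1b\sum_{l<k}f_{cl}+\Big(1-\frac{k-1}b\Big)f_{ck}\Big) \tag{3.2}$$
of level $j+1$. The subcells that have already been used keep their true weight, and the $k$-th subcell stands in for all the others. This removes the bias caused by sampling without replacement.

Models can be evaluated through queries. The slots of rank at least $i$ are the first $n_i:=N(P/b)^i$ in the list. For $i\ge j$, the slots of rank $i$ in an active cell of level $j$ are consecutive. Their gradients therefore sum to $s\nabla F_s-s'\nabla F_{s'}$ for known sizes $0\le s'\le s\le n_i$. Since $\sum_{i\ge j}n_i\le2n_j$, one gradient of a model of level $j$ requires
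$$\text{at most }2(J+1)P^j\text{ queries of size at most }n_j,\text{ of total cost at most }4N(P^2/b)^j. \tag{3.3}$$

An *objective of level $j$* is a model of level $j$ plus $\frac\gamma2\|x\|^2$ plus an affine function, where $\gamma\ge0$. We call $\gamma$ its *curvature* and use $L+\gamma$ as its smoothness constant.

### 3.3 Masked Calls

Let $\Phi$ be strongly convex, with smoothness constant $L_\Phi$ and minimizer $x_\Phi$. Suppose that a routine, started at $u$, returns an approximation $\widehat u$ of $x_\Phi$. A *masked call* of this routine returns instead
$$\widehat u+\tau\xi,\qquad \tau=\frac{\eta\,\|\nabla\Phi(u)\|}{L_\Phi\sqrt d},$$
where $\xi$ is drawn afresh, uniformly from $[-1,1]^d$. If $\nabla\Phi(u)=0$, it returns $u$. If $\Phi$ is $(L_\Phi/\chi)$-strongly convex, then
$$\|\tau\xi\|\le\eta\|u-x_\Phi\|,\qquad \tau\ge\frac{\eta\|u-x_\Phi\|}{\chi\sqrt d}. \tag{3.4}$$
All masked calls in NSSC have curvature at least $\Lambda_0$. Since $1+L/\Lambda_0\le n$, we may take $\chi=n$.

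### 3.4 Algorithm 1 – Outer Iterations

The outer iterations form an accelerated proximal point method.

> **Algorithm 1:** $\mathrm{Outer}(j,\Phi,x,\alpha,M)$, for an objective $\Phi$ of level $j$.
>
> Set $v=x$. Repeat the following $M$ times, and then return $x$.
> 1. Set $z=(x+\alpha v)/(1+\alpha)$ and $\Psi=\Phi+\frac{\Lambda_j}2\|\cdot-z\|^2$.
> 2. Let $x^+$ be the result of a masked call of $\mathrm{Inner}(j,\Psi,z)$.
> 3. Set $v=x+(x^+-x)/\alpha$, and then $x=x^+$.

### 3.5 Algorithm 2 – Inner Iterations

The added curvature allows the inner iterations to pass to a smaller sample. They return to the larger sample only to correct the gradient.

> **Algorithm 2:** $\mathrm{Inner}(j,\Psi,u)$, for an objective $\Psi$ of level $j$ with model $G$ and curvature $\gamma\ge\Lambda_j$.
>
> For $k=1,\dots,P$, do the following, and then return $u$.
> - If $j=J$, replace $u$ by $u-\nabla\Psi(u)/\gamma$.
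> - If $j<J$, set $\Psi^k=\Psi-G+G^k+\langle\nabla G(u)-\nabla G^k(u),\cdot\rangle$. Replace $u$ by the result of a masked call of $\mathrm{Outer}(j+1,\Psi^k,u,(1+b)^{-1/2},K)$.

Given a starting point $x^0$, NSSC returns $\mathrm{Outer}(0,(n/N)F,x^0,\alpha_0,K_0)$, where
$$\alpha_0=\Big(1+\frac{128\kappa b}n\Big)^{-1/2},\qquad K_0=\Big\lceil\frac4{\alpha_0}\ln\frac2{\alpha_0\delta}\Big\rceil .$$

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1.** Each $f_i$ is $L$-smooth, that is, its gradient is $L$-Lipschitz continuous.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex, with $\mu>0$.

We write $x^\star$ for the minimizer of $F$ and $F^\star=F(x^\star)$. The next assumption is used only where it is named.

**Assumption 3.** $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le\sigma^2$.

We repeatedly use that a nonnegative $L$-smooth function $\varphi$ satisfies
$$\|\nabla\varphi\|^2\le2L\varphi,\quad\text{so that }\sqrt\varphi\text{ is }\sqrt{L/2}\text{-Lipschitz}. \tag{4.1}$$

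### 4.2 Theoretical Results

The *ideal version* of a loop is obtained by replacing $\widehat u$ with the exact minimizer $x_\Phi$ in each masked call that the loop makes. The noise is kept. Theorems 4.1 and 4.2 control the ideal versions of the two algorithms. They adapt standard arguments and are proved in the appendix.

**Theorem 4.1.** *Suppose $\Phi$ is $m$-strongly convex, $\alpha^2=m/(m+\Lambda_j)$ and $\eta\le\alpha^2/8$. Then the ideal version of $\mathrm{Outer}(j,\Phi,x,\alpha,M)$ always returns a point within distance $(\sqrt2/\alpha)e^{-\alpha M/4}\|x-x_\Phi\|$ of $x_\Phi$.*

In the next statement, a set used as a subscript denotes the average over that set.

**Theorem 4.2.** *Let $\Psi=\Psi_0+\sum_cw_ch_{R_c}$, where $\Psi_0$ is differentiable and $\gamma$-strongly convex, the $h_i$ are convex and $L$-smooth, the $R_c$ are finite sets, and $0\le w_c\le1$. Draw independent, uniformly random subsets $S_c\subseteq R_c$ of size $s$, and let $\bar x$ minimize $\Psi_0+\sum_cw_ch_{S_c}$. If $\gamma s\ge8L$, then*
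$$\mathbb E\,\Psi(\bar x)-\Psi(x_\Psi)\le\frac{4V}{\gamma s},\qquad V:=\sum_c\frac{w_c}{|R_c|}\sum_{i\in R_c}\|\nabla h_i(x_\Psi)\|^2 .$$

We next show how masking permits the same cells to be used many times. Consider a routine that uses a random object $\omega$, shared by all its calls, together with fresh random numbers. We say that it has *defect* at most $\theta$ if, for every fixed admissible input $(\Phi,u)$ with $u\ne x_\Phi$,
$$\mathbb E\min\Big\{1,\ \frac{\chi d}{\eta}\cdot\frac{\|\widehat u-x_\Phi\|}{\|u-x_\Phi\|}\Big\}\le\theta . \tag{4.2}$$

**Theorem 4.3.** *Suppose a loop makes $M$ masked calls of a routine with defect at most $\theta$, and each input is a fixed function of the preceding masked outputs. Then the output sequences of the loop and of its ideal version have total variation distance at most $M\theta$.*

**Proof.** Given $\widehat u$, the laws of $\widehat u+\tau\xi$ and $x_\Phi+\tau\xi$ have total variation distance at most $\|\widehat u-x_\Phi\|_1/(2\tau)$, and also at most $1$. By (3.4), the distance is therefore at most the minimum in (4.2).

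Generate both sequences together. As long as they agree, run the routine on their common input and couple the next two outputs maximally, given everything generated so far. The conditional law of each ideal output depends only on the earlier ideal outputs. Hence the ideal sequence is independent of $\omega$.

The probability that the first disagreement occurs at call $t$ is at most the expectation in (4.2), evaluated at the $t$-th ideal input. By independence this is at most $\theta$. Summing over $t$ proves the claim. $\square$

We can now prove the main result.

**Theorem 4.4.** *Suppose A1 and A2 hold. Then, with probability at least $1-p$, NSSC returns a point $\widehat x$ with $\|\widehat x-x^\star\|\le\delta\|x^0-x^\star\|$. Its cost is always at most $32PK_0n$. For $b=100P^8$, this is*
$$O\big(P^2n+P^6\sqrt{n\kappa}\big),\qquad P=O\Big(\log\frac{nd\kappa}{\delta p}\Big).$$

**Proof.** For a call at level $j$, we condition on the set of functions in every cell of level $j$. This fixes all models of level $j$. The arrangements inside these cells remain independent and uniform, and they play the role of $\omega$.

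Let $\theta_j$ be the supremum of the defect of $\mathrm{Inner}(j,\cdot,\cdot)$ over all such conditionings, for objectives of curvature at least $\Lambda_j$. For $j\ge1$, define $\theta'_j$ in the same way for $\mathrm{Outer}(j,\cdot,\cdot,(1+b)^{-1/2},K)$ and curvature at least $\Lambda_{j-1}$. Put
$$\beta=n^{3/2}d\,2^{-P}/\eta .$$

*Step 1: the last level.* For $j=J$, the map $u\mapsto u-\nabla\Psi(u)/\gamma$ equals $-\nabla G/\gamma$ plus a constant. It fixes $x_\Psi$ and is $1/128$-Lipschitz by (3.1). Hence $\theta_J\le\beta$.

*Step 2: outer iterations.* Let $j\ge1$. Theorem 4.1 applies with $m=\Lambda_{j-1}$ and $\alpha=(1+b)^{-1/2}\ge0.9/\sqrt b$. The relative error of the ideal version is at most
$$2\sqrt b\,e^{-9P/8}\le2e^{-P}\le2^{-P}.$$
Its defect is thus at most $\beta$. The minimum in (4.2) lies in $[0,1]$, so Theorem 4.3 gives
$$\theta'_j\le\beta+K\theta_j. \tag{4.3}$$

*Step 3: ideal inner iterations.* Let $j<J$, let $u_0,\dots,u_P$ be the iterates of the ideal version of Algorithm 2, and let $\bar u_k$ minimize $\Psi^k$. Write $e(x)=\sqrt{\Psi(x)-\Psi(x_\Psi)}$.

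Fix $k$. Condition also on the sets of functions in the subcells $cl$ with $l<k$, and on the earlier noise. This determines $u_{k-1}$. Let $R_c$ be the set of remaining functions of cell $c$. The subcells $ck$ contain independent, uniformly random subsets $S_c\subseteq R_c$ of size $s=N/b^{j+1}$. Set
$$h_i=f_i-\langle\nabla f_i(u_{k-1}),\cdot\rangle,\qquad w'_c=w_c\Big(1-\frac{k-1}b\Big),\qquad \Psi_0=\Psi-\sum_cw'_ch_{R_c}.$$
Then $\Psi_0$ is $\gamma$-strongly convex, and (3.2) gives $\Psi^k=\Psi_0+\sum_cw'_ch_{S_c}$.

Applying (4.1) to the Bregman divergences of the $f_i$ from $x_\Psi$ shows that $V\le2L\,e(u_{k-1})^2$ in Theorem 4.2. Since $\gamma s\ge128L$, that theorem yields $\mathbb E\,e(\bar u_k)^2\le e(u_{k-1})^2/16$. In particular, $\mathbb E\,e(\bar u_k)\le e(u_{k-1})/4$.

The function $e$ is $\sqrt{n\gamma/2}$-Lipschitz and satisfies $e(x)\ge\sqrt{\gamma/2}\,\|x-x_\Psi\|$. By (3.4), $\|u_k-\bar u_k\|\le\eta\|u_{k-1}-\bar u_k\|$. Therefore
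$$e(u_k)\le e(\bar u_k)+\eta\sqrt n\,\big(e(u_{k-1})+e(\bar u_k)\big).$$
As $\eta\sqrt n\le1/5$, the conditional expectation of $e(u_k)$ is at most $e(u_{k-1})/2$. It follows that
$$\mathbb E\|u_P-x_\Psi\|\le\sqrt n\,2^{-P}\|u_0-x_\Psi\| .$$
So the ideal version has defect at most $\beta$.

*Step 4: actual inner iterations.* Condition on the sets of functions in all cells of level $j+1$. Then $G^1,\dots,G^P$ are fixed, and each input $(\Psi^k,u)$ is a fixed function of the preceding outputs. Theorem 4.3 bounds the distance between the actual and the ideal version by $P\theta'_{j+1}$. Averaging over this conditioning and using Step 3 and (4.3), we obtain
$$\theta_j\le\beta+P\theta'_{j+1}\le(1+P)\beta+PK\theta_{j+1}.$$
By induction and (3.1), $\theta_0\le(3PK)^J\beta\le b^J\beta\le n\beta$.

*Step 5: the top level.* The function $(n/N)F$ is $m$-strongly convex with $m=n\mu/N$, and $\alpha_0^2=m/(m+\Lambda_0)\ge1/(129\kappa b)$. By Theorem 4.1, the ideal version of the top loop attains relative error $\delta$.

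By Theorem 4.3, NSSC fails with probability at most $K_0n\beta$. We have $K_0\le8/(\alpha_0^2\delta)$ and $b^2\le e^{P/4}$. Hence
$$K_0n\beta\le3\cdot10^6\,\frac{\kappa^2n^{7/2}d}{\delta}\,e^{-(\ln2-1/4)P}\le p,$$
where the last inequality uses $8(\ln2-1/4)>7/2$ and the definition of $P$.

*Step 6: the cost.* Algorithm 2 is called at most $K_0(PK)^j$ times at level $j$. Each call itself evaluates $P$ model gradients of level $j$ and at most $P$ of level $j+1$. These also supply the gradients needed for masking, because $\nabla\Psi^k(u)=\nabla\Psi(u)$. The number of model gradients of level $j$ is therefore at most
$$2PK_0(PK)^j. \tag{4.4}$$
By (3.3) and (3.1), the total cost is at most
$$8PK_0N\sum_{j\ge0}(P^3K/b)^j\le32PK_0n .$$
Finally, $K_0=O\big(P(1+\sqrt{\kappa b/n})\big)$. $\square$

Step 6 shows why the recursion is affordable. Up to powers of $P$, each new level shrinks the samples by the factor $b$ but multiplies the number of calls only by $\sqrt b$. A larger $b$ gives control over every sample size separately.

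**Theorem 4.5.** *Suppose A1 and A2 hold and $\kappa\ge n$. Let $b$ be the smallest perfect square that is at least $\max\{100P^8,\exp\sqrt{\ln n\ln P}\}$. Then, for all $s\ge1$ simultaneously, NSSC makes at most $\Gamma\sqrt{\kappa/s}$ queries of size at least $s$, where*
$$\Gamma=P^{O(1)}\exp\big(O(\sqrt{\ln n\ln P})\big).$$

**Proof.** The choice is admissible, because $b\le\max\{100P^8,4n\}\le e^{P/8}$. We may assume $s\le n$. Let $j\le J$ be the largest level with $n_j\ge s$, so that $b^j\le NP^j/s$. Only models of level at most $j$ cause queries of size at least $s$. By (3.3) and (4.4), the number of these queries is at most
$$8(J+1)PK_0\,(5P^3\sqrt b)^j\le8(J+1)PK_0\,(5P^4)^J\sqrt{N/s}.$$
Now use $K_0=O(P\sqrt{\kappa b/n})$ and $J\le\sqrt{\ln n/\ln P}$. $\square$

If $d$, $\kappa$, $1/\delta$ and $1/p$ are polynomial in $n$, then $\Gamma=n^{o(1)}$.

### 4.3 Lower Bounds

A *decrease* is a query whose size is smaller than that of the preceding query.

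**Theorem 4.6.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge128$, $n\ge20$, $\varepsilon>0$, $Q\in\mathbb N$ and $d\ge CQ\kappa^5$. Suppose a nested method makes at most $Q$ queries and returns, with probability at least $2/3$, a point with $F-F^\star\le\varepsilon$ on every problem that satisfies A1, A2 and $F(0)-F^\star\le4\sqrt\kappa\,\varepsilon$. Then the following hold in the worst case.*

*(a) If it makes no decrease, its cost is at least $c\sqrt\kappa\,\min\{n,\sigma^2/(\mu\varepsilon)\}$, even if it is required to succeed only under A3.*

*(b) If it makes at most $r\ge1$ decreases, its cost is at least $c\sqrt\kappa\,\min\{n,\kappa/r^2\}$.*

*(c) For each integer $1\le s\le n/20$, it makes at least $c(1+\sqrt{\kappa/s})$ queries of size greater than $s$.*

*The bounds remain true if a query reveals $F_s$ on an arbitrarily small neighborhood of $x$.*

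A method that violates (a) or (b) makes at most $n\sqrt\kappa$ queries. So these two bounds already hold in dimension polynomial in $n$ and $\kappa$, where the $\log d$ in Theorem 4.4 is harmless. The last sentence of the theorem covers methods that use sampled Hessians.

**Proof.** *The construction.* We use a chain with links $0,\dots,M$ and weights $w_0,\dots,w_M\ge1$ whose sum $W$ is at most $\sqrt\kappa$. Each link is either *common* or *rare*, and link $0$ is rare.

Fix an integer $0\le s\le n/20$ and a set of components, called *owners*. For $s=0$ all components are owners, and for $s\ge1$ there are $\lceil n/(20s)\rceil$ owners. For $s\ge1$, their fraction $\rho$ satisfies $1/(20s)\le\rho\le1/(10s)$. With probability at least $0.9$, none of the first $s$ components in the random order is an owner.

Let $u_0,\dots,u_M$ be uniformly random orthonormal vectors, and define
$$z_t(x)=\frac{\langle u_t,x\rangle}{\sqrt{w_t}},\qquad \zeta=\frac1{8\kappa W^2},\qquad \vartheta(x)=\zeta\sqrt{1+\|x\|^2}.$$
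For $t\ge1$, let $k_t=\frac L8\min\{w_{t-1},w_t\}$ if link $t$ is common, and $\rho$ times this value if it is rare. Set
$$g_0=-2\mu Wz_0,\qquad g_t=\frac{k_t}2\big(|z_{t-1}-z_t|-\vartheta\big)_+^2\quad(t\ge1),$$
$$f_i=\mu\|x\|^2+\sum_{t\text{ common}}g_t+\frac{\mathbf 1\{i\text{ is an owner}\}}{\rho}\sum_{t\text{ rare}}g_t .$$
Then $F=\mu\|x\|^2+\sum_tg_t$. Our choices of parameters will satisfy
$$\mu W\sum_{t=1}^M\frac1{k_t}\le\frac18. \tag{4.5}$$
Replacing each $f_i$ by $a^2f_i(\cdot/a)$ preserves $L$ and $\mu$ and multiplies gaps and variances by $a^2$. We may therefore assume $\varepsilon=\mu W/4$.

*The assumptions hold.* For $t\ge1$, let $a_t=\nabla(z_{t-1}-z_t)$, so that $\|a_t\|\le\sqrt2$. The gradient of $g_t$ is locally Lipschitz. Almost everywhere, the Hessian of $g_t/k_t$ is either zero or
$$(\pm a_t-\nabla\vartheta)(\pm a_t-\nabla\vartheta)^\top-\big(|z_{t-1}-z_t|-\vartheta\big)\nabla^2\vartheta .$$
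Since $\|\nabla\vartheta\|\le\zeta$ and $\|\nabla^2\vartheta\|\le\zeta/\sqrt{1+\|x\|^2}$, this matrix is within $8\zeta$ of $a_ta_t^\top$. In any $f_i$, these errors add up to at most $LW\zeta\le\mu$.

For every vector $h$, we also have $\sum_t\frac L8\min\{w_{t-1},w_t\}\langle a_t,h\rangle^2\le\frac L2\|h\|^2$. Thus $\mu I\preceq\nabla^2f_i\preceq(3\mu+L/2)I\preceq LI$ almost everywhere, which gives A1 and A2. Moreover, $F(0)=0$ and $F^\star\ge-\mu W^2\ge-4\sqrt\kappa\,\varepsilon$.

*The end of the chain is needed.* The point $\sum_t\sqrt{w_t}\,u_t$ shows that $F^\star\le-\mu W$. Suppose $|z_M(x)|\le\vartheta(x)$, and put $e_t=(|z_{t-1}-z_t|-\vartheta)_+$. Then $z_0\le\sum_te_t+W\vartheta$. Using (4.5) and $\vartheta\le\zeta(1+\|x\|^2)$, we find
$$F(x)\ge\mu\|x\|^2-2\mu W^2\vartheta+\sum_{t\ge1}\Big(\frac{k_t}2e_t^2-2\mu We_t\Big)\ge-\frac\mu4-\frac{\mu W}4 .$$
So $F(x)-F^\star\ge\mu W/2>\varepsilon$.

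*The links must be passed in order.* Fix the order of the data and the random numbers of the method. Consider a modified run with a counter $q$, initially $0$. Each query is answered with all terms $g_t$, $t>q$, deleted. If $q\le M$, and either link $q$ is common or the sample contains an owner, we say that the query *passes* link $q$, and we then increase $q$ by one.

At any time, the history of this run depends on the frame only through $u_0,\dots,u_{q-1}$. Given these vectors, each $u_t$ with $t\ge q$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. For the next query point or the output $x$, Chebyshev's inequality gives
$$\Pr\big(|\langle u_t,x\rangle|>\zeta\|x\|/2\big)\le\frac4{\zeta^2(d-M)} .$$
There are at most $(M+1)(Q+1)$ such events. For large $C$, none of them occurs with probability at least $0.99$. In that case $|z_t(x)|<\vartheta(x)/2$ for all $t\ge q$, so the deleted terms vanish near every query point. The modified run is then the true run, and its output is unsuccessful unless $q=M+1$.

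Since $2/3>0.1+0.01$, there are an instance and a run in which all links are passed, in order and by different queries, and every rare link is passed by a query of size greater than $s$. It remains to choose the parameters.

*(a)* Take $M=\lfloor\sqrt{\kappa/128}\rfloor$, $w_0=M$ and $w_t=1$ for $t\ge1$, and let only link $0$ be rare. The left side of (4.5) is $16M^2/\kappa\le1/8$. The variance of the component gradients equals $(1/\rho-1)\,4\mu^2W^2/w_0\le640s\mu\varepsilon$ at every point. So A3 holds for
$$s=\big\lfloor\min\{n/20,\ \sigma^2/(640\mu\varepsilon)\}\big\rfloor .$$
After link $0$ is passed, the size stays above $s$. The cost is at least $(M+1)(s+1)$.

*(b)* If $r>\sqrt\kappa/128$, the chain from (a) with $s=0$ forces $M+1$ queries, which suffices. Otherwise set
$$\ell=\Big\lfloor\frac{\sqrt\kappa}{128r}\Big\rfloor,\qquad s=\min\{\ell^2,\lfloor n/20\rfloor\}.$$
Use $2r$ consecutive segments of $\ell+1$ indices. In each segment, the first and last indices have weight $\ell$ and the others have weight $1$. The first link of each segment is rare and the others are common.

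Then $W\le6r\ell$ and $\sum_t1/k_t\le2r(8\ell+160s/\ell)/L\le336r\ell/L$. Hence (4.5) holds, because $2016/128^2<1/8$.

The segments are passed during disjoint time intervals, and each interval begins with a query of size greater than $s$. At least $r$ of the intervals contain no decrease. The cost is therefore at least $r\ell s$, which has the stated order.

*(c)* Take $M=\lfloor\sqrt{\kappa/(2560s)}\rfloor$, all weights equal to $1$, and all links rare. The left side of (4.5) is at most $160sM(M+1)/\kappa\le1/8$. So $M+1$ queries have size greater than $s$. $\square$

Theorems 4.5 and 4.6(c) also settle other cost models when $\kappa\ge n$. Suppose a query of size $s$ has a nondecreasing price $\pi(s)$ with $\pi(2s)=O(\pi(s))$, such as a fixed overhead plus a term proportional to $s$. Grouping the sizes by powers of two shows that the optimal total price is
$$\max_{1\le s\le n}\ \pi(s)\sqrt{\kappa/s},$$
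up to a factor $O(\Gamma\log n)$. NSSC attains this without knowing $\pi$.

## 5 Practical Considerations

Adaptive sample size methods are valued because they need little tuning, make progress before a full pass, and apply to nonconvex problems. This section gives a consequence of Theorem 4.4 in each direction.

### 5.1 Unknown Constants

**Theorem 5.1.** *Suppose A1 and A2 hold. There is a nested method that is given neither $L$ nor $\mu$ and, with probability at least $1-p$, finds a point with $\|\nabla F(x)\|\le\delta\|\nabla F(x^0)\|$ at cost $\widetilde O(n+\sqrt{n\kappa})$.*

**Proof.** For any fixed $x'\ne x^0$, the number $\lambda=\|\nabla F(x')-\nabla F(x^0)\|/\|x'-x^0\|$ lies in $[\mu,L]$. It does not depend on the order of the data.

For $q=0,1,\dots$ and $a=0,\dots,q$, run NSSC from $x^0$ with the guesses $2^a\lambda$ for $L$ and $2^{a-q}\lambda$ for $\mu$, and with accuracy $2^{-q}\delta$. Stop as soon as a full gradient confirms the target. The cost bound of a run holds whether or not its guesses are valid.

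Some pair of guesses with $\kappa\le2^q\le4\kappa$ is valid. By Theorem 4.4, its run meets the target with probability at least $1-p$. It is preceded by $O(\log^2(2\kappa))$ runs. $\square$

### 5.2 Moderate Accuracy

Up to logarithms, nested samples attain the better of the usual bounds for tuned SGD and for accelerated variance reduction.

**Theorem 5.2.** *Suppose A1, A2 and A3 hold, $F(x^0)-F^\star\le\Delta$ and $0<\varepsilon\le\Delta$. There is a nested method that attains $F-F^\star\le\varepsilon$ with probability at least $2/3$ at cost*
$$\widetilde O\Big(\min\Big\{n+\sqrt{n\kappa},\ \kappa+\frac{\sigma^2}{\mu\varepsilon}\Big\}\Big).$$

**Proof.** Let $s=\min\{n,\lceil8\kappa+32\sigma^2/(\mu\varepsilon)\rceil\}$, and let $\bar x$ minimize $F_s$. If $s=n$, then $\bar x=x^\star$. Otherwise apply Theorem 4.2 with $\Psi_0=\frac\mu2\|\cdot-x^\star\|^2$ and $h_i=f_i-\Psi_0$. It gives $\mathbb E F(\bar x)-F^\star\le\varepsilon/8$. In both cases $F(\bar x)-F^\star\le\varepsilon/2$ with probability at least $3/4$, and then $\|x^0-\bar x\|\le2\sqrt{2\Delta/\mu}$.

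Given the set of the first $s$ components, their order is uniform. Run NSSC on them with $p=1/12$ and $\delta=\frac18\sqrt{\varepsilon/(\kappa\Delta)}$. With probability at least $2/3$, (4.1) gives
$$\sqrt{F(\widehat x)-F^\star}\le\sqrt{\varepsilon/2}+2\delta\sqrt{\kappa\Delta}<\sqrt\varepsilon .$$
The cost $\widetilde O(s+\sqrt{s\kappa})$ has the stated order. $\square$

By Theorem 4.6(a), forbidding decreases thus loses a factor of about $\sqrt\kappa$ already when $\kappa\le\sigma^2/(\mu\varepsilon)\le n$.

### 5.3 Nonconvex Components

The following bound matches, up to logarithms, the one that Lan and Yang (2019) obtain with resampling.

**Theorem 5.3.** *Suppose A1 holds, each $f_i+\frac\nu2\|\cdot\|^2$ is convex for some $0<\nu\le L$, and $F(x^0)-\inf F\le\Delta$. There is a nested method that finds a point with $\|\nabla F\|\le\varepsilon$, with probability at least $2/3$, at cost $\widetilde O\big((n+\sqrt{nL/\nu})(1+\nu\Delta/\varepsilon^2)\big)$.*

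**Proof.** At the current point $x$, the components of $\Phi=F+\nu\|\cdot-x\|^2$ are $\nu$-strongly convex and $3L$-smooth. Obtain $x^+$ by a masked call of NSSC on $\Phi$, where this outer mask uses $\eta=\nu/(3L)$ and $\chi=3L/\nu$. Make $M=\lceil27\nu\Delta/\varepsilon^2\rceil$ such steps and return the iterate with the smallest gradient.

With $p=1/(6M)$ and $\delta=\eta/(6M\chi d)$, the defect is at most $1/(3M)$. By Theorem 4.3, it suffices to show that the ideal version always succeeds. In that version, with $R=\|x-x_\Phi\|$,
$$F(x^+)\le\Phi(x_\Phi)+\tfrac{3L}2\eta^2R^2\le F(x)-\tfrac\nu3R^2,\qquad \|\nabla F(x^+)\|\le2\nu R+L\eta R\le3\nu R .$$
Some step therefore has $R^2\le3\Delta/(\nu M)$, and for this step $\|\nabla F(x^+)\|\le\varepsilon$. $\square$

## 6 Final Remarks

For strongly convex finite sums with nested samples, the freedom to decrease the sample size is worth a factor of $\sqrt{\min\{n,\kappa\}}$, up to logarithms. The decreases must also be frequent. By Theorem 4.6(b), a method with at most $\sqrt{\kappa/n}$ of them still needs $\Omega(n\sqrt\kappa)$ evaluations.

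These are complexity results. The constants and logarithmic powers in NSSC are far too large for practical use, and the upper bounds depend on $\log d$, so they are not dimension-free. We have not analyzed the particular method of Mohr and Stein, which redraws its samples. For general smooth nonconvex components, where $\nu=L$, Theorem 5.3 gives no gain over gradient descent. It would be useful to know whether a trust-region acceptance test can replace the fixed cycle while keeping the same complexity.

## A Proofs of Theorem 4.1 and Theorem 4.2

### A.1 Proof of Theorem 4.1

Write $\Lambda=\Lambda_j$ and $m'=\alpha^2\Lambda$. The Moreau envelope
$$H(z)=\min_y\Big\{\Phi(y)+\frac\Lambda2\|y-z\|^2\Big\}-\Phi(x_\Phi)$$
is $\Lambda$-smooth and $m'$-strongly convex, and it attains its minimum $0$ at $x_\Phi$. In Algorithm 1, the minimizer of $\Psi$ is $z-g/\Lambda$ with $g=\nabla H(z)$. Without noise, the ideal version is thus the accelerated gradient method of Nesterov (2004) applied to $H$. Let
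$$E=H(x)+\frac{m'}2\|v-x_\Phi\|^2 .$$

Consider first one step without noise, and put $y=(1-\alpha)v+\alpha z$. Then
$$v^+=y-\frac{\alpha}{m'}g,\qquad \alpha(y-x_\Phi)=\alpha(z-x_\Phi)+(1-\alpha)(z-x),\qquad H(x^+)\le H(z)-\frac{\|g\|^2}{2\Lambda}.$$
Expand $\|v^+-x_\Phi\|^2$ and use the convexity of the squared norm at $y$. The terms in $\|g\|^2$ cancel, and we obtain
$$
\begin{aligned}
E^+\le{}&\alpha\Big(H(z)+\langle g,x_\Phi-z\rangle+\frac{m'}2\|z-x_\Phi\|^2\Big)\\
&+(1-\alpha)\Big(H(z)+\langle g,x-z\rangle+\frac{m'}2\|v-x_\Phi\|^2\Big)\ \le\ (1-\alpha)E .
\end{aligned}
$$

A noise vector $h$ changes $x^+$ by $h$ and $v^+$ by $h/\alpha$. By (4.1), it changes $\sqrt{E^+}$ by at most $\sqrt\Lambda\,\|h\|$. Since $z$ is a convex combination of $x$ and $v$, (3.4) gives
$$\|h\|\le\eta\|g\|/\Lambda\le\eta\|z-x_\Phi\|\le\eta\sqrt{2E/m'} .$$
Consequently,
$$\sqrt{E^+}\le\Big(1-\frac\alpha2+\frac{\sqrt2\,\eta}\alpha\Big)\sqrt E\le\Big(1-\frac\alpha4\Big)\sqrt E .$$
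Initially $E\le\Lambda\|x-x_\Phi\|^2$, and at all times $\|x-x_\Phi\|\le\sqrt{2E/m'}$. The claim follows. $\square$

### A.2 Proof of Theorem 4.2

Let $v_i=\nabla h_i(x_\Psi)$, and let $V_c$ be the average of $\|v_i\|^2$ over $R_c$. Define
$$\varphi_i(x)=h_i(x)-h_i(x_\Psi)-\langle v_i,x-x_\Psi\rangle\ge0,$$
and let $\psi\ge0$ be the corresponding Bregman divergence of $\Psi_0$. Then
$$\Psi-\Psi(x_\Psi)=\psi+\sum_cw_c\varphi_{R_c}. \tag{A.1}$$

*The error on the sample.* Up to a constant, the sampled objective equals $D(x)+\langle\xi,x-x_\Psi\rangle$, where
$$D=\psi+\sum_cw_c\varphi_{S_c},\qquad \xi=\sum_cw_c(v_{S_c}-v_{R_c}).$$
The summands of $\xi$ are independent and centered. Sampling without replacement does not increase the variance of a mean, so $\mathbb E\|\xi\|^2\le V/s$. Comparing the sampled objective at $\bar x$ and $x_\Psi$ and using strong convexity gives
$$D(\bar x)\le\|\xi\|\,\|\bar x-x_\Psi\|-\frac\gamma2\|\bar x-x_\Psi\|^2\le\frac{\|\xi\|^2}{2\gamma}.$$
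Hence $\mathbb E D(\bar x)\le V/(2\gamma s)$.

*The error outside the sample.* Fix $c$. Draw $i$ uniformly from $S_c$, and independently draw $i'$ uniformly from $R_c$. If $i'\in S_c$, let $S'_c=S_c$. Otherwise obtain $S'_c$ from $S_c$ by replacing $i$ with $i'$. Let $\bar x'$ minimize the sampled objective with $S'_c$ in place of $S_c$. Put
$$A_c=\mathbb E\,\varphi_{R_c}(\bar x)=\mathbb E\,\varphi_{i'}(\bar x),\qquad B_c=\mathbb E\,\varphi_{S_c}(\bar x)=\mathbb E\,\varphi_i(\bar x).$$
Given $i'$, the set $S'_c$ is uniform among the subsets of size $s$ that contain $i'$. So $(S'_c,i')$ has the same law as $(S_c,i)$, and $\mathbb E\,\varphi_{i'}(\bar x')=B_c$.

Strong convexity gives $\gamma s\|\bar x-\bar x'\|\le\|\nabla h_{i'}(\bar x)-\nabla h_i(\bar x)\|$. Since $\nabla h_i=\nabla\varphi_i+v_i$, (4.1) implies
$$\mathbb E\|\bar x-\bar x'\|^2\le\frac{8(LA_c+LB_c+V_c)}{(\gamma s)^2}.$$
Again by (4.1), $\varphi_{i'}(\bar x)\le2\varphi_{i'}(\bar x')+L\|\bar x-\bar x'\|^2$. With $\gamma s\ge8L$, this yields
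$$A_c\le2B_c+\frac{A_c+B_c}8+\frac{V_c}{\gamma s},\qquad\text{and hence}\qquad A_c\le3B_c+\frac{2V_c}{\gamma s}.$$
Inserting this into (A.1), we conclude that
$$\mathbb E\,\Psi(\bar x)-\Psi(x_\Psi)\le3\,\mathbb E D(\bar x)+\frac{2V}{\gamma s}\le\frac{4V}{\gamma s}.\qquad\square$$
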